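\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathsf{A}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\Cs}{\mathsf{C}_{\mathrm{sum}}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ku}{\kappa_{\mathrm{u}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{Indecomposable Inputs and the Cooperation Gain of\\
Peak-Limited Optical Intensity Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the sum-capacity of the Gaussian optical intensity multiple access channel under per-user peak constraints with the capacity of a single user who holds the total peak. Li, Chen and Zhou showed, by decomposing the uniform distribution, that for two users the difference vanishes at high signal-to-noise ratio. We prove that this cooperation gain is never zero, because the optimal single-user input is indecomposable. We also determine it up to absolute constant factors: for all peaks $0<\A_1\le\A_2$ and all noise standard deviations $\sigma$, it is of order $\min\{\A_1/\sigma,1\}\cdot\min\{\A_2/\sigma,\sigma/\A_2\}$. Hence the order of convergence achieved by their scheme cannot be improved. For $K$ users whose peaks are all at least $\sigma$ and add up to $L$, we show that the sum-capacity is at most $\log\frac{L}{\sqrt{2\pi e}\,\sigma}+(\ku+o(1))\frac{\sigma}{L}$ as $K\to\infty$. The constant $\ku\approx1.806$ is that of a uniformly distributed sum, and it is best possible.
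\end{abstract}

\section{Introduction}

An optical wireless link with intensity modulation and direct detection is commonly modeled by a channel with a nonnegative input and additive Gaussian noise of variance $\sigma^2$. Under a peak-intensity constraint, the capacity of this channel has no known closed form. The optimal input is discrete~\cite{smith,chk}, and a uniform input is asymptotically optimal at high signal-to-noise ratio (SNR)~\cite{lmw,mck,tkb}. A high-SNR expansion of the capacity was recently derived from an equilibrium problem on a half-line~\cite{halfline}.

When several transmitters share one receiver, the model becomes a multiple access channel (MAC). Optimal inputs of the two-user peak-limited MAC are again discrete~\cite{mmk}. Chaaban et al.~\cite{chaaban} bounded the capacity region and found its low-SNR behavior. Zhou and Zhang~\cite{zz} located the peak-limited region to within $0.09$ bits at high SNR, and exactly for equal peaks. Li, Chen and Zhou~\cite{lcz} then shared the binary digits of a uniform random variable between the two users, and so obtained the high-SNR sum-capacity for every ratio of the peaks.

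The high-SNR converses in these works all let the users cooperate, which gives a single-user channel whose peak $L$ is the sum of the individual peaks. We call the excess $\Delta$ of this single-user capacity over the sum-capacity the \emph{cooperation gain}. The bounds in~\cite{lcz} give $0\le\Delta\le\sqrt{2\pi e}\,\sigma/L$. A uniform input is not optimal at any finite SNR, so one may hope to do better by decomposing a better input. Can the order $\sigma/L$ be improved? Can $\Delta$ be zero at some finite SNR? For a fixed peak ratio and low SNR, a comparison of variances shows that $\Delta>0$. We know of no earlier lower bound on $\Delta$ that holds at high SNR.

We answer both questions in the negative, by finding conditions that the sum of independent inputs must satisfy. Decompositions of the exact uniform distribution were studied by Lewis~\cite{lewis}. Here the relevant distributions differ from it mainly within a few multiples of $\sigma$ of the endpoints. The idea is that independence ties the behavior at the endpoints to the behavior at certain interior points. Without noise this is the classical argument that two loaded dice cannot have a uniform sum; see~\cite[Lem.~4.1]{mm} and the references there. Our results are the following.

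\begin{enumerate}
\item \textit{Indecomposability of the Optimal Input:} The capacity-achieving input of the peak-limited single-user channel is never a sum of two independent nonconstant random variables. Hence $\Delta>0$ at every SNR (Theorem~\ref{thm:indec}).

\item \textit{Exact Order of the Cooperation Gain:} There is an absolute constant $c>0$ such that, for two users with peaks $0<\A_1\le\A_2$ and every $\sigma>0$,
\[
c\;\le\;\frac{\Delta}{\min\{\A_1/\sigma,1\}\,\min\{\A_2/\sigma,\sigma/\A_2\}}\;\le\;\sqrt{2\pi e}
\]
(Theorem~\ref{thm:order}). In particular, $\Delta$ is of exact order $\sigma/L$ once both peaks are at least $\sigma$. The constant $c$ comes from a compactness argument and is not explicit.

\item \textit{Sharp Second-Order Converse for Many Users:} For $K$ users with peaks at least $\sigma$, the coefficient of $\sigma/L$ in the sum-capacity is at most $\ku+o(1)$ as $K\to\infty$, where $\ku\approx1.806$ (Theorem~\ref{thm:many}). The converse used in~\cite{zz,lcz} has $\sqrt{2\pi e}\approx4.133$ in this place. A uniform sum attains $\ku$. Thus the two-user scheme of~\cite{lcz} is optimal to second order among inputs with an unbounded number of independent layers of size at least $\sigma$. Without this restriction it can be beaten whenever the peak ratio is rational (Proposition~\ref{prop:better}).
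\end{enumerate}

Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:dec} contains the results on decompositions, and Sec.~\ref{sec:cap} turns them into capacity bounds. Sec.~\ref{sec:concl} lists what remains open. Three routine proofs are deferred to the appendices.

\textbf{Notation:} Logarithms are natural. We write $\mathsf{h}$, $\I$ and $\D$ for differential entropy, mutual information and relative entropy. The standard normal density and distribution function are $\phi$ and $\Phi$, Lebesgue measure is $\lambda$, and $*$ is convolution. Measures on $\R$ converge \emph{vaguely} if the integrals of all compactly supported continuous functions converge. For $s>0$ we put $w(s)=\min\{s,1/s\}$.

\section{Channel Model}\label{sec:model}

The $K$-user peak-limited optical intensity MAC has output
\begin{equation}
Y=X_1+\cdots+X_K+Z,\qquad 0\le X_j\le\A_j,
\end{equation}
where every $\A_j$ is positive and $Z\sim\mathcal N(0,\sigma^2)$ is independent of the inputs. Only the ratios $\A_j/\sigma$ matter, so \emph{we take $\sigma=1$ from now on}, unless $\sigma$ is displayed. We write
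\[
X=X_1+\cdots+X_K,\qquad L=\A_1+\cdots+\A_K .
\]
The sum-capacity is~\cite{egk,zz}
\begin{equation}\label{eq:csum}
\Cs=\max\ \I(X;Y),
\end{equation}
where the maximum is over independent $X_j\in[0,\A_j]$. For inputs confined to a bounded interval, $\I(X;Y)$ is weakly continuous in the law of $X$. Writing $X_j=\A_jU_j$ with $U_j\in[0,1]$ and using compactness, we see that the maximum is attained and is continuous in the peaks.

Let $\C(L)$ be the capacity of the single-user channel with peak $L$. For two users, the cooperation gain is
\begin{equation}
\Delta=\C(\A_1+\A_2)-\Cs\ \ge 0 .
\end{equation}

\begin{remark}
The peak constraint is essential for our results. If each user is limited only in time-averaged intensity, then time division with intensity control attains the single-user capacity; cf.~\cite[Sec.~III-D]{zz}.
\end{remark}

\section{Decomposition of Random Variables}\label{sec:dec}

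We give a necessary condition for decomposability into two summands, and an asymptotic one for decomposability into many. We then record a finite decomposition of the uniform distribution.

\subsection{Decomposition into two summands}

\begin{proposition}\label{prop:corner}
Let $X_1\in[0,\A_1]$ and $X_2\in[0,\A_2]$ be independent, with $\A_1,\A_2>0$, and let $p$ be the density of $X_1+X_2+Z$. Then
\begin{equation}\label{eq:corner}
p(z+\A_1)\,p(z+\A_2)>p(z)\,p(z+\A_1+\A_2)\qquad\text{for every }z\in\R .
\end{equation}
\end{proposition}

\begin{proof}
Let $(\tilde X_1,\tilde X_2)$ be an independent copy of $(X_1,X_2)$. Put
\[
u=z-X_1-X_2,\qquad d_j=\A_j+X_j-\tilde X_j\ge0 .
\]
The right-hand side of~\eqref{eq:corner} is $\E[\phi(u)\phi(u+d_1+d_2)]$. The pairs $(\tilde X_1,X_2)$ and $(X_1,\tilde X_2)$ are also independent copies of $(X_1,X_2)$, so the left-hand side is $\E[\phi(u+d_1)\phi(u+d_2)]$. Now
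\[
\phi(u+d_1)\phi(u+d_2)=e^{d_1d_2}\,\phi(u)\phi(u+d_1+d_2).
\]
We have $d_1d_2\ge0$ always, and $d_1d_2\ge\A_1\A_2$ on the event $\{X_1\ge\tilde X_1,\,X_2\ge\tilde X_2\}$, which has probability at least $1/4$.
\end{proof}

\begin{remark}
The comparison of the two products of $\phi$ is the total positivity of order two of a log-concave kernel~\cite{karlin}. So~\eqref{eq:corner} holds with ``$\ge$'' for every log-concave noise density.
\end{remark}

\subsection{Decomposition of a nearly uniform random variable into many summands}

Let $X$ take values in $[0,L]$, with law $P_X$, and let $p$ be the density of $Y=X+Z$. We rescale so that a uniform input has density one:
\[
m=L\,P_X,\qquad g=Lp=m*\phi .
\]
Define $\kappa(X)$ by
\begin{equation}\label{eq:kappa}
\I(X;Y)=\log\frac{L}{\sqrt{2\pi e}}+\frac{\kappa(X)}{L}.
\end{equation}
Let $\zeta(t)=t-t\log t$. This function increases on $[0,1]$ and has its maximum at $\zeta(1)=1$. Since $\int g=L$,
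\begin{equation}\label{eq:zeta}
\kappa(X)=L\,\bigl(\mathsf h(Y)-\log L\bigr)=-\int g\log g=\int\zeta(g)-L .
\end{equation}
If $U$ is uniform on $[0,L]$, then $g(y)=\Phi(y)-\Phi(y-L)$. By symmetry about $L/2$ and dominated convergence,
\begin{equation}\label{eq:ku}
\lim_{L\to\infty}\kappa(U)=\ku:=-2\int_{\R}\Phi(y)\log\Phi(y)\,dy\approx1.806 .
\end{equation}

We use one elementary inequality several times. If a measure $\mu$ is supported on $[x_0,\infty)$, then
\begin{equation}\label{eq:shift}
(\mu*\phi)(y+t)\ge e^{t(x_0-y)-t^2/2}\,(\mu*\phi)(y),\qquad y\in\R,\ t\ge0,
\end{equation}
because $\phi(y+t-x)=e^{t(x-y)-t^2/2}\phi(y-x)$. Applied to $X$ and to $L-X$, it gives
\begin{equation}\label{eq:tail}
g(-y)\le g(0)e^{-y^2/2},\qquad g(L+y)\le g(L)e^{-y^2/2},\qquad y\ge0 .
\end{equation}

The next lemma says that an input with $\kappa(X)\ge0$ is nearly uniform.

\begin{lemma}\label{lem:flat}
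There is an absolute constant $B\ge1$ such that the following hold, with $R=4B^2$, whenever $L\ge1$, $X\in[0,L]$ and $\kappa(X)\ge0$.
\begin{itemize}
\item[(a)] For all $x\in\R$ we have $m([x,x+1])\le B$, $g(x)\le B$ and $|g'(x)|\le B$.
\item[(b)] $\int_0^L(g-1)^2\le B$.
\item[(c)] $m(J)\ge\lambda(J)-B\sqrt{\lambda(J)}$ for every interval $J\subset[0,L]$.
\item[(d)] If $L\ge R$, then $g(x+z)\ge\phi(|z|+R)$ for all $x\in[0,L]$ and $z\in\R$.
\end{itemize}
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:flat}.
\end{proof}

By (a), every sequence of such measures $m$, or of their translates, has a vaguely convergent subsequence. Along it, the convolutions with $\phi$ converge pointwise. A vague limit of the untranslated measures describes the input near its left endpoint. We now show that a sum of many independent terms cannot place extra mass there.

\begin{proposition}\label{prop:edge}
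Consider a sequence of sums $X=X_1+\cdots+X_K$ of independent $X_j\in[0,\A_j]$, along which $K\to\infty$. Assume that $\A_j\ge1$ for all $j$ and that $\kappa(X)\ge0$. If $m\to\nu$ vaguely, then $\nu\le\lambda$.
\end{proposition}

\begin{proof}
We move a few summands from the bottom of their ranges to the top. This reproduces $\nu$ at an interior point, where $m$ is close to $\lambda$.

Put $\bar X_j=\A_j-X_j$. The sum $L-X$ of the $\bar X_j$ satisfies the same hypotheses as $X$. Let $\bar m$ be its rescaled law. Passing to a subsequence, we may assume that $\bar m$ converges vaguely too. Note that $L\ge K\to\infty$. By Lemma~\ref{lem:flat}(c),
\begin{equation}\label{eq:growth}
\nu([0,x])\ge x-B\sqrt x,\qquad x>0 .
\end{equation}

\emph{Step 1: tilting.} Let $\beta_j=\E[e^{-X_j}]$ and $\bar\beta_j=\E[e^{-\bar X_j}]$. Let $V_j$ and $\bar V_j$ have the laws $e^{-x}P_{X_j}(dx)/\beta_j$ and $e^{-x}P_{\bar X_j}(dx)/\bar\beta_j$, all of these variables being independent. Then $V=\sum_jV_j$ has the law $e^{-x}m(dx)/\beta$, where
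\[
\beta=\int e^{-x}\,dm=L\prod_j\beta_j .
\]
By Lemma~\ref{lem:flat}(a),(c), for large $K$ the number $\beta$ lies between two positive absolute constants, and $\E[V]$ is bounded. The same holds for $\bar m$. Hence $\sum_j\E[V_j+\bar V_j]=O(1)$. Relabel the summands so that $\E[V_j+\bar V_j]$ is nondecreasing in $j$, and let $n=\lfloor\sqrt K\rfloor$. Then
\begin{equation}\label{eq:small}
\sum_{j\le n}\E[V_j+\bar V_j]=O(n/K)\to0 .
\end{equation}

\emph{Step 2: choice of an interior point.} For integers $t\in[n/2,n]$, let
\[
\ell_t=\A_1+\cdots+\A_t,\qquad J_t=[\ell_t-\sqrt n,\ \ell_t+\sqrt n].
\]
Since all $\A_j\ge1$, these intervals lie in $[0,L]$ for large $K$, and no point belongs to more than $2\sqrt n+1$ of them. By Lemma~\ref{lem:flat}(b), we can choose $t$ so that
\[
\int_{J_t}\Bigl((g(y)-1)^2+(g(L-y)-1)^2\Bigr)dy\le\frac{2B(2\sqrt n+1)}{n/2}\to0 .
\]
Every vague limit point $\mu$ of the translates $m(\ell_t+\cdot)$ therefore satisfies $\mu*\phi\equiv1$. By Lemma~\ref{lem:flat}(a), $\mu$ is a tempered distribution. The Fourier transform of $\phi$ has no zeros, so $(\mu-\lambda)*\phi=0$ forces $\mu=\lambda$. Thus $m(\ell_t+\cdot)\to\lambda$ vaguely, and likewise $\bar m(\ell_t+\cdot)\to\lambda$.

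\emph{Step 3: comparison.} Put
\[
W=\sum_{j>t}V_j,\qquad \bar W=\sum_{j\le t}\bar V_j,\qquad r=\prod_{j\le t}\frac{\bar\beta_j}{\beta_j},
\]
and pass to a subsequence along which $r\to r_\infty\in[0,\infty]$. Let $\psi\ge0$ be continuous with compact support, and let $\psi_1(x)=e^x\psi(x)$. Since $X-\ell_t=\sum_{j>t}X_j-\sum_{j\le t}\bar X_j$, a change of measure gives
\begin{equation}\label{eq:compare}
\int\psi(x-\ell_t)\,m(dx)=r\beta\,\E\bigl[\psi(W-\bar W)e^{W+\bar W}\bigr]\ge r\beta\,\E\bigl[\psi_1(W-\bar W)\bigr].
\end{equation}
By~\eqref{eq:small}, $\E|V-(W-\bar W)|\to0$. The function $\psi_1$ is bounded and uniformly continuous, so
\[
\beta\,\E[\psi_1(W-\bar W)]=\beta\,\E[\psi_1(V)]+o(1)=\int\psi\,dm+o(1)\to\int\psi\,d\nu .
\]
The left-hand side of~\eqref{eq:compare} tends to $\int\psi\,d\lambda$ by Step 2. As $\nu\ne0$, it follows that $r_\infty<\infty$ and $r_\infty\nu\le\lambda$. Letting $x\to\infty$ in~\eqref{eq:growth} now shows $r_\infty\le1$.

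Exchanging the roles of $X_j$ and $\bar X_j$ keeps the labeling and the choice of $t$, and replaces $r$ by $1/r$. Hence also $r_\infty\ge1$, and so $\nu\le\lambda$.
\end{proof}

\subsection{A finite decomposition of a uniform random variable}

The following mixed-radix decomposition is of a classical kind~\cite{lewis}. It results from iterating~\cite[Prop.~2]{lcz}.

\begin{proposition}\label{prop:rational}
If $a\in(0,1)$ is rational, then a uniform random variable on $[0,1]$ is a sum of independent $U_1\in[0,a]$ and $U_2\in[0,1-a]$, one of which is uniform on a finite set.
\end{proposition}

\begin{proof}
Scale the two ranges to positive integers $P\le Q$, and put $T=P+Q$ and $k=\lfloor T/P\rfloor\ge2$. A uniform variable on $[0,T]$ is the sum of a digit uniform on $\{0,T/k,\dots,(k-1)T/k\}$ and an independent uniform variable on $[0,T/k]$. Give the digit to the summand with range $Q$. After scaling by $k$, the unused ranges are the integers $kP$ and $T-kP$. Their sum is again $T$, and $0\le T-kP<P$. So after finitely many such steps one unused range is zero. That summand consists of finitely many digits, and the other one takes the remaining uniform variable.
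\end{proof}

\section{Capacity Results}\label{sec:cap}

\subsection{Auxiliary Results on the Single-User Channel}

We rely on two known results. The first is the optimality condition.

\begin{proposition}[\cite{smith,chk}]\label{prop:kkt}
Let $X^*$ achieve $\C(L)$ and let $p^*$ be the density of $X^*+Z$. Then the function
\[
S(x)=\C(L)-\D\bigl(\phi(\cdot-x)\,\|\,p^*\bigr)
\]
is nonnegative on $[0,L]$ and zero on $\supp X^*$. If $X^*$ is instead optimal under an additional average-intensity constraint, then $\D(\phi(\cdot-x)\|p^*)$ agrees with an affine function of $x$ on $\supp X^*$.
\end{proposition}

Three standard identities follow by direct computation. For all real $x$, and for every bounded input $X$ with output density $p$,
\begin{align}
S(x)&=\mathsf h(X^*+Z)+\E[\log p^*(x+Z)],\label{eq:S}\\
S''(x)&=\E[v(x+Z)]-1,\qquad v(y):=\Var(X^*\mid X^*+Z=y),\label{eq:S2}\\
\C(L)-\I(X;Y)&=\E[S(X)]+\D(p\|p^*).\label{eq:deficit}
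\end{align}

\begin{proposition}[{\cite[Thm.~1]{lcz}, \cite{mck}}]\label{prop:known}
For two users,
\[
\frac12\log\Bigl(1+\frac{L^2}{2\pi e}\Bigr)\le\Cs\le\C(L)\le\log\Bigl(1+\frac{L}{\sqrt{2\pi e}}\Bigr).
\]
\end{proposition}

In the notation of~\eqref{eq:kappa}, a sum $X=X_1+X_2$ that achieves $\Cs$ therefore satisfies
\begin{equation}\label{eq:apriori}
0\le\kappa(X)\le\kappa(X^*)\le\sqrt{2\pi e}.
\end{equation}
So Lemma~\ref{lem:flat} applies to both $X$ and $X^*$ when $L\ge1$. We also need the rate at which the capacity grows with the peak.

\begin{lemma}\label{lem:slope}
There is an absolute constant $c_1\in(0,1]$ such that, for $0<s\le t\le2s$,
\[
c_1(t-s)\,w(s)\le\C(t)-\C(s)\le(t-s)\,w(s).
\]
In particular, $\C$ is continuous and strictly increasing.
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:slope}.
\end{proof}

\subsection{Two-User Peak-Intensity Constrained MAC}

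\begin{theorem}\label{thm:indec}
A capacity-achieving input of the single-user channel with a peak-intensity constraint, with or without an average-intensity constraint, is not a sum of two independent nonconstant random variables. Consequently, the two-user peak-limited MAC has $\Delta>0$ for all $\A_1,\A_2>0$.
\end{theorem}

\begin{proof}
Suppose that $X^*=V_1+V_2$ with independent nonconstant $V_1$ and $V_2$. Both are bounded, because their sum is. Let $a_j<b_j$ be the endpoints of $\supp V_j$, and put $F(x)=\E[\log p^*(x+Z)]$. Apply Proposition~\ref{prop:corner} to $V_1-a_1$ and $V_2-a_2$, take logarithms, and integrate against $\phi(z)\,dz$. This gives
\[
F(b_1+a_2)+F(a_1+b_2)>F(a_1+a_2)+F(b_1+b_2).
\]
All four arguments lie in $\supp X^*$, where $F$ is affine by Proposition~\ref{prop:kkt}. So the two sides are equal, a contradiction.

If $\Delta=0$, then a maximizer $X_1+X_2$ in~\eqref{eq:csum} achieves $\C(L)$, so $X_1$ or $X_2$ is constant. Then $\C(L)\le\C(\max\{\A_1,\A_2\})$, which contradicts Lemma~\ref{lem:slope}.
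\end{proof}

We now make this quantitative. The main step is the high-SNR regime.

\begin{proposition}\label{prop:high}
For every $a_0>0$ there are $c_0>0$ and $L_0$ such that $\Delta\ge c_0/L$ whenever $\A_1,\A_2\ge a_0$ and $L\ge L_0$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of channels with $a_0\le\A_1\le\A_2$, $L\to\infty$ and $L\Delta\to0$. Let $X=X_1+X_2$ achieve $\Cs$, with $m$ and $g$ as in Sec.~\ref{sec:dec}, and let $g^*=Lp^*$. Use~\eqref{eq:deficit}, the nonnegativity of $S$ on $[0,L]$, and the inequality $\D(p\|p^*)\ge\int(\sqrt p-\sqrt{p^*})^2$. They give
\begin{equation}\label{eq:two}
\int S\,dm\to0,\qquad\int\bigl(\sqrt g-\sqrt{g^*}\bigr)^2\to0 .
\end{equation}

\emph{Step 1: $S$ can be computed from $g$.} The functions $g$ and $g^*$ are uniformly bounded and Lipschitz by Lemma~\ref{lem:flat}(a). So~\eqref{eq:two} implies $\|g-g^*\|_\infty\to0$. Let $x\in[0,L]$. By Lemma~\ref{lem:flat}(a),(d), both $|\log g(x+z)|$ and $|\log g^*(x+z)|$ are at most an absolute constant times $1+z^2$, and
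\[
|\log g(x+z)-\log g^*(x+z)|\le\frac{\|g-g^*\|_\infty}{\phi(|z|+R)} .
\]
By~\eqref{eq:S}, $S(x)=\E[\log g^*(x+Z)]+\kappa(X^*)/L$. Dominated convergence and~\eqref{eq:apriori} now yield
\begin{equation}\label{eq:close}
\sup_{x\in[0,L]}\bigl|S(x)-\E[\log g(x+Z)]\bigr|\to0 .
\end{equation}
Moreover $S'(x)=\E[Z\log g^*(x+Z)]$, so $|S'|\le B_1$ on $[0,L]$ for an absolute constant $B_1$.

\emph{Step 2: $m$ has mass near both endpoints.} Pass to a subsequence along which $m\to\nu$ vaguely. By Lemma~\ref{lem:flat}(c), $\nu\neq0$. By Step 1 and dominated convergence, $S$ converges locally uniformly on $[0,\infty)$ to
\[
S_\infty(x)=\E[\log(\nu*\phi)(x+Z)].
\]
This limit is nonnegative on $[0,\infty)$, and it vanishes on $\supp\nu$ by~\eqref{eq:two}. Let $x_0=\min\supp\nu\ge0$. Taking $t=x_0$ and $y=Z$ in~\eqref{eq:shift} gives
\[
0=S_\infty(x_0)\ge S_\infty(0)+x_0^2/2\ge x_0^2/2 .
\]
Hence $x_0=0$. The same argument applies to $L-X$ along a further subsequence. So for every $\delta>0$,
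\begin{equation}\label{eq:ends}
\liminf m([0,\delta])>0,\qquad\liminf m([L-\delta,L])>0 .
\end{equation}

\emph{Step 3: Proposition~\ref{prop:corner} is asymptotically tight.} By independence,
\begin{align*}
\Pr(X\le\delta)\Pr(X\ge L-\delta)&\le\prod_{j=1}^2\Pr(X_j\le\delta)\Pr(X_j\ge\A_j-\delta)\\
&\le\Pr(|X-\A_1|\le\delta)\Pr(|X-\A_2|\le\delta).
\end{align*}
Let $\delta\le1/2$. The two masses $m([\A_j-\delta,\A_j+\delta])$ are at most $B$, and by~\eqref{eq:ends} their product stays away from zero. So each of them stays away from zero. From $\int S\,dm\to0$ and $|S'|\le B_1$ we get $\limsup S(\A_j)\le B_1\delta$. As $\delta$ is arbitrary, $S(\A_j)\to0$ for $j=1,2$. Define
\[
\rho(z)=\frac{g(z+\A_1)}{g(z)}\cdot\frac{g(z+\A_2)}{g(z+L)} .
\]
Since $S(0)$ and $S(L)$ are nonnegative, \eqref{eq:close} gives
\begin{equation}\label{eq:tight}
\E[\log\rho(Z)]=S(\A_1)+S(\A_2)-S(0)-S(L)+o(1)\le o(1).
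\end{equation}

\emph{Step 4: it cannot be tight.} Let $b=\phi(R)/B\le1$ and $0<T\le\A_2$. By Lemma~\ref{lem:flat}(a),(d), the second factor of $\rho(-T)$ is at least $b$. If $\A_1\le T$, then by~\eqref{eq:shift} the first factor is at least $e^{\A_1T-\A_1^2/2}\ge e^{a_0T/2}$. If $\A_1>T$, then by Lemma~\ref{lem:flat}(a),(d) and~\eqref{eq:tail} it is at least $be^{T^2/2}$. Hence there is $T_0>0$, depending only on $a_0$, such that $\rho(-T)\ge e$ for $T_0\le T\le\A_2$.

By Proposition~\ref{prop:corner}, $\rho\ge1$ everywhere. Since $\A_2\ge L/2\to\infty$,
\[
\liminf\E[\log\rho(Z)]\ge\Phi(-T_0)>0,
\]
which contradicts~\eqref{eq:tight}.
\end{proof}

A very weak user needs a separate bound. Its peak helps to first order under cooperation, but only to second order without it.

\begin{proposition}\label{prop:weak}
If $\A_1\le1$, then $\Cs\le\C(\A_2)+\frac18\A_1^2\min\{1,4B/L\}$.
\end{proposition}

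\begin{proof}
Let $X_1+X_2$ achieve $\Cs$, put $W=X_1-\E[X_1]$, and let $S$ be the function of Proposition~\ref{prop:kkt} for the peak $\A_2$. By~\eqref{eq:deficit},
\[
\Cs\le\C(\A_2)-\E[S(X_2+W)].
\]
By~\eqref{eq:S2}, $S''\ge-1$ on $\R$. So for $x\in[0,\A_2]$,
\[
\E[S(x+W)]\ge S(x)-\tfrac12\Var(W)\ge-\A_1^2/8 .
\]
If $\A_1\le x\le\A_2-\A_1$, then $x+W\in[0,\A_2]$, and so $\E[S(x+W)]\ge0$. When $X_2$ is outside this range, we have $X\le2$ or $X\ge L-2$. That event has probability at most $4B/L$, by Lemma~\ref{lem:flat}(a) if $L\ge1$ and trivially if $L<1$.
\end{proof}

\begin{theorem}\label{thm:order}
There is an absolute constant $c>0$ such that, for all $0<\A_1\le\A_2$, the cooperation gain of the two-user peak-limited MAC satisfies
\begin{equation}
c\,\min\{\A_1,1\}\,w(\A_2)\le\Delta\le\sqrt{2\pi e}\,\min\{\A_1,1\}\,w(\A_2).
\end{equation}
\end{theorem}

\begin{proof}
If $\A_1\le1$, then $\Delta\le\C(L)-\C(\A_2)\le\A_1w(\A_2)$ by Lemma~\ref{lem:slope}. If $\A_1>1$, then $\Delta\le\sqrt{2\pi e}/L\le\sqrt{2\pi e}\,w(\A_2)$ by~\eqref{eq:apriori}. This proves the upper bound.

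For the lower bound, let $\varepsilon=c_1/B\le1$. Let $c_0$ and $L_0\ge2$ be given by Proposition~\ref{prop:high} with $a_0=\varepsilon$.

First suppose that $\A_1\le\varepsilon\min\{1,\A_2\}$. Then $\A_1\min\{1,1/\A_2\}\le\varepsilon w(\A_2)$. By Lemma~\ref{lem:slope} and Proposition~\ref{prop:weak},
\[
\Delta\ge c_1\A_1w(\A_2)-\tfrac B2\A_1^2\min\{1,1/\A_2\}\ge\tfrac{c_1}2\A_1w(\A_2).
\]

Now suppose that $\A_1\ge\varepsilon\min\{1,\A_2\}$. We distinguish three ranges of $L$.

If $L\ge L_0$, then $\A_2\ge1$ and $\A_1\ge\varepsilon$. Hence $\Delta\ge c_0/L\ge c_0w(\A_2)/2$.

If $L\le\sqrt\varepsilon$, then $\A_1\A_2\ge\varepsilon L^2/4\ge L^4/4$. With $s=L^2/4$, the equiprobable input on $\{0,L\}$ gives
\[
\C(L)\ge s-\E[\log\cosh(s+\sqrt s\,Z)]\ge\frac{s-s^2}2=\frac{L^2}8-\frac{L^4}{32},
\]
where we used $\log\cosh x\le x^2/2$. On the other hand, $\Cs\le\frac12\max\Var(X)=(\A_1^2+\A_2^2)/8$. Thus
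\[
\Delta\ge\frac{\A_1\A_2}4-\frac{L^4}{32}\ge\frac{\A_1\A_2}8 .
\]

The remaining pairs, those with $\sqrt\varepsilon\le L\le L_0$, form a compact subset of $(0,\infty)^2$. On it $\Delta$ is continuous, and positive by Theorem~\ref{thm:indec}, so it has a positive minimum.
\end{proof}

\begin{corollary}\label{cor:rate}
In the normalization of~\cite{lcz}, where $\A_1+\A_2=1$ and the noise variance is $\sigma^2$,
\[
c\,\sigma\le\Delta\le\sqrt{2\pi e}\,\sigma\qquad\text{whenever }\sigma\le\min\{\A_1,\A_2\}.
\]
\end{corollary}

\begin{proof}
Apply the lower bound of Theorem~\ref{thm:order}, and~\eqref{eq:apriori}, to the peaks $\A_j/\sigma$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:order} can be read as a loss of peak intensity. Define $L'\in[\A_2,L]$ by $\C(L')=\Cs$. By Lemma~\ref{lem:slope}, $\Delta$ is within constant factors of $(L-L')\,w(\A_2)$. In unnormalized units, the loss $L-L'$ is therefore within absolute constant factors of $\min\{\A_1,\A_2,\sigma\}$.
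\end{remark}

So the order of the gap left by the uniform sum is optimal. Its constant can still be improved in some cases.

\begin{proposition}\label{prop:better}
Fix a rational $a\in(0,1)$ and let $(\A_1,\A_2)=(aL,(1-a)L)$. Let $N$ be the size of the finite set in Proposition~\ref{prop:rational}. Then
\[
\liminf_{L\to\infty}\ L\Bigl(\Cs-\log\frac L{\sqrt{2\pi e}}\Bigr)\ge\ku+\frac1{4N}.
\]
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:better}.
\end{proof}

\subsection{Many-User Peak-Intensity Constrained MAC}

The input behind Proposition~\ref{prop:better} adds mass at an endpoint. By Proposition~\ref{prop:edge}, this is ruled out in the limit of many independent summands.

\begin{theorem}\label{thm:many}
For every $\varepsilon>0$ there is $K_0$ such that, for all $K\ge K_0$ and all peaks $\A_1,\dots,\A_K\ge1$,
\begin{equation}\label{eq:many}
\Cs\le\log\frac L{\sqrt{2\pi e}}+\frac{\ku+\varepsilon}L .
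\end{equation}
\end{theorem}

\begin{proof}
Otherwise there is a sequence of admissible sums with $K\to\infty$ and $\kappa(X)>\ku+\varepsilon$. Pass to a subsequence along which the rescaled laws of $X$ and of $L-X$ both converge vaguely. The limits are supported on $[0,\infty)$, and by Proposition~\ref{prop:edge} they are at most $\lambda$. So for every $y$, both $g(y)$ and $g(L-y)$ converge to limits in $[0,\Phi(y)]$.

Fix $M>0$. Since $\zeta\le1$, \eqref{eq:zeta} gives for $L\ge2M$
\[
\kappa(X)\le\int_{-\infty}^M\zeta(g(y))\,dy+\int_{-\infty}^M\zeta(g(L-y))\,dy-2M .
\]
For $y<0$ the integrands are at most $2\sqrt B\,e^{-y^2/4}$, by~\eqref{eq:tail} and the inequality $\zeta(t)\le2\sqrt t$. Fatou's lemma and the monotonicity of $\zeta$ on $[0,1]$ yield
\[
\limsup\kappa(X)\le-2\int_{-\infty}^M\Phi\log\Phi+2\Bigl(\int_{-\infty}^M\Phi-M\Bigr).
\]
The right-hand side tends to $\ku$ as $M\to\infty$, a contradiction.
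\end{proof}

\begin{corollary}\label{cor:exact}
Consider channels with $K\to\infty$ and all $\A_j\ge1$, for which the uniform distribution on $[0,L]$ is the law of an admissible sum. Then
\[
\Cs=\log\frac L{\sqrt{2\pi e}}+\frac{\ku+o(1)}L .
\]
An example is $\A_j=2^{-j}L$ for $j<K$ and $\A_K=2^{1-K}L$, with any $L\ge2^{K-1}$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:many} with~\eqref{eq:ku}. In the example, take $X_j$ equiprobable on $\{0,\A_j\}$ for $j<K$, and $X_K$ uniform on $[0,\A_K]$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:many} also limits layered schemes for two users. Suppose that $X_1+X_2$ is a sum of independent layers, at least $K_0$ of which have a support of diameter at least $1$. Merge the other layers into one of these, and translate each layer so that its support starts at $0$. The diameters add up to at most $L$, so the layers are admissible inputs of a MAC as in Theorem~\ref{thm:many} with total peak $L$. The sum rate is thus at most the right-hand side of~\eqref{eq:many}. The binary-digit input of~\cite{lcz} has $\lfloor\log_2L\rfloor$ such layers and attains $\ku$ in the limit. Changing the laws or the sizes of the digits therefore gains only $o(1/L)$, as long as the number of layers of diameter at least $1$ tends to infinity.
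\end{remark}

\section{Conclusion and Future Works}\label{sec:concl}

For the two-user peak-limited optical intensity MAC, the single-user upper bound is never attained, and we found the order of the gap for all peaks and noise levels. At high SNR this is the order achieved by the uniform decomposition of~\cite{lcz}. For an unbounded number of users or layers of size at least $\sigma$, no input beats a uniform sum even in the second-order coefficient.

We have not determined the second-order coefficient for two users. Proposition~\ref{prop:better} puts it above $\ku$ for rational peak ratios, but the margin $1/(4N)$ shrinks as the decomposition gets longer. This suggests asking whether it equals $\ku$ for every irrational ratio. Theorem~\ref{thm:many} does not decide this, since an optimal input need not split into many independent layers. A numerical value for the constant $c$ in Theorem~\ref{thm:order} is also open.

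\appendix

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

All implied constants in this proof are absolute. Let $G=\max\{g(0),g(L)\}$. From $\log t^{-1/2}\le t^{-1/2}-1$ we get $\zeta(t)\le2\sqrt t$. By $\kappa(X)\ge0$, \eqref{eq:zeta} and~\eqref{eq:tail},
\begin{equation}\label{eq:energy}
\int_0^L\bigl(1-\zeta(g)\bigr)\le\int_{\R\setminus[0,L]}\zeta(g)\le4\sqrt G\int_0^\infty e^{-y^2/4}\,dy=4\sqrt{\pi G}.
\end{equation}
By~\eqref{eq:shift}, we have $g\ge e^{-1/2}G$ on $[0,1]$ or on $[L-1,L]$. The function $1-\zeta$ is nonnegative, increases on $[1,\infty)$, and grows faster than linearly. So~\eqref{eq:energy} forces $G=O(1)$, and its left-hand side is $O(1)$ as well.

On a unit interval $J\subset[0,L]$ we have $g\ge\phi(1)\,m(J)$. The same reasoning gives $m(J)=O(1)$. Summing over unit intervals then bounds $g=m*\phi$ and $g'=m*\phi'$. This proves (a).

If $M\ge1$ is a bound for $g$, then $1-\zeta(t)\ge(t-1)^2/(2M)$ on $[0,M]$, because $-\zeta''(t)=1/t$. This proves (b).

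Let $J\subset[0,L]$ be an interval with endpoints $x_1$ and $x_2$. Then
\[
|\mathbf 1_J-\mathbf 1_J*\phi|(x)\le\Phi(-|x-x_1|)+\Phi(-|x-x_2|),
\]
so $m(J)=\int_Jg+O(1)$ by (a). By (b) and the Cauchy--Schwarz inequality, $\int_Jg\ge\lambda(J)-O(\sqrt{\lambda(J)})$. For $B$ large enough this proves (c) when $\lambda(J)\ge1$. For shorter intervals (c) is trivial.

Finally, if $L\ge R$, each $x\in[0,L]$ lies in an interval $J\subset[0,L]$ of length $R$. By (c), $m(J)\ge2B^2\ge1$, and (d) follows. \qed

\section{Proof of Lemma~\ref{lem:slope}}\label{app:slope}

Write $\mathrm{mmse}(X)=\E[\Var(X\mid X+Z)]\le\min\{1,\Var(X)\}$. For $V\in[0,1]$ and $\theta>0$, the I-MMSE identity~\cite{gsv} reads
\[
\frac{d}{d\theta}\,\I(V;\theta V+Z)=\frac{\mathrm{mmse}(\theta V)}\theta\le\min\Bigl\{\frac1\theta,\frac\theta4\Bigr\}.
\]
Choose $V$ so that $tV$ achieves $\C(t)$, and integrate from $s$ to $t$. This gives the upper bound. As $\C$ is nondecreasing, it is also locally Lipschitz.

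Let $X^*$ achieve $\C(\theta)$. Dilating $X^*$ shows that $\C'(\theta)\ge\mathrm{mmse}(X^*)/\theta$ wherever the derivative exists. We bound $\mathrm{mmse}(X^*)$ from below in two ranges.

Let $\theta\ge4B$. At each point $x\in(0,\theta)$ of $\supp X^*$, the function $S$ has a local minimum. So $\E[v(x+Z)]\ge1$ by~\eqref{eq:S2}. With Lemma~\ref{lem:flat}(a), this gives
\[
\mathrm{mmse}(X^*)\ge\Pr(0<X^*<\theta)\ge1-2B/\theta\ge1/2 .
\]

Let $\theta\le4B$. Since $\frac12\log(1+\Var(X^*))\ge\C(\theta)$, Proposition~\ref{prop:known} gives $\Var(X^*)\ge\theta^2/(2\pi e)$. Hence
\begin{align*}
\mathrm{mmse}(X^*)&=\int\min_b\E\bigl[(X^*-b)^2\phi(y-X^*)\bigr]\,dy\\
&\ge\Var(X^*)\int\min_{x\in[0,\theta]}\phi(y-x)\,dy\ \ge\ \frac{\theta^2}{2\pi e}\cdot2\Phi(-2B).
\end{align*}

In both ranges, $\C'(\theta)$ is at least a positive absolute constant times $w(\theta)$. Since $w(\theta)\ge w(s)/2$ on $[s,2s]$, integration gives the lower bound. \qed

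\section{Proof of Proposition~\ref{prop:better}}\label{app:better}

Take $U_1$ and $U_2$ from Proposition~\ref{prop:rational}. Exchanging the users if necessary, assume that $U_2$ is uniform on points $0=u_1<\dots<u_N<1$. Let $X_2=LU_2$. Let $X_1$ equal $0$ with probability $\theta=1/(2L)$, and $LU_1$ otherwise. Then
\[
g=(1-\theta)g_0+\tau q,\qquad g_0(y)=\Phi(y)-\Phi(y-L),\qquad q(y)=\sum_{i=1}^N\phi(y-Lu_i),
\]
where $\tau=1/(2N)$. Bounding relative entropy by the $\chi^2$-divergence gives
\[
\kappa(X)\ge-\int g\log g_0-\int\frac{(g-g_0)^2}{g_0}.
\]
We have $g_0\le\Phi\le1$ and $-\int\phi\log\Phi=1$. So the first term is at least $(1-\theta)\kappa(U)+\tau$, where $U$ is uniform on $[0,L]$. The second integral equals $\tau^2\int q^2/g_0-\theta^2L$.

By log-concavity of $\Phi$, we have $\Phi(y-L)/\Phi(y)\le\Phi(-L/2)/\Phi(L/2)$ for $y\le L/2$. Hence $g_0(y)=(1-o(1))\min\{\Phi(y),\Phi(L-y)\}$ uniformly in $y$. The points $0,Lu_2,\dots,Lu_N,L$ move apart linearly in $L$, so the cross terms in $\int q^2/g_0$ vanish in the limit, and
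\[
\int\frac{q^2}{g_0}\to\int\frac{\phi^2}\Phi+(N-1)\int\phi^2 .
\]
Here $\int\phi^2<1$. Also $\int\phi^2/\Phi=\E[Z\log\Phi(Z)]\le1$, by integration by parts and the Cauchy--Schwarz inequality, since $-\log\Phi(Z)$ is exponential with variance one. So the limit is at most $N$. Together with~\eqref{eq:ku}, this gives
\[
\liminf_{L\to\infty}\kappa(X)\ge\ku+\tau-N\tau^2=\ku+\frac1{4N},
\]
as claimed. \qed

\end{document}
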